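# Learning Long-Term Dependencies Through a Finite Memory is Difficult Only When the Memory Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainable module reads a sequence of independent inputs and drives a memory with a fixed number of states. The error is observed only after $T$ steps. We determine the memories through which such a module can be trained from gradients. If no sequence of actions cycles the states of the memory, a natural gradient step with random restarts trains any module that could be trained without the delay, at a cost polynomial in $T$ and in the size of the module. Every other memory whose actions can be composed admits tasks on which all methods based on approximate averages have exponential cost. Between these extremes, the worst-case cost is $e^{\Theta(\lambda)}$ up to polynomial factors, where $\lambda$ is the expected number of counting events in a sequence. The duration of the dependency enters only through the polynomial.

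## 1 Introduction

A system that recognizes sequences has to detect relevant events and keep a record of them. Bengio, Simard and Frasconi [6] asked for systems that keep such a record indefinitely, resist noise, and can be trained in reasonable time. They showed that storage in hyperbolic attractors makes derivatives decay exponentially with time, a decay also found by Hochreiter [13]. They isolated the central question by splitting the system in two: a module that detects events, and a latching subsystem that stores them. Can the final error be carried back through the second part well enough to train the first? Their experiments suggested that propagating discrete error information sometimes succeeds, and that their Parity task is harder than their Latch task.

We answer this question for finite memories and independent inputs. The size of the detecting module must be allowed to grow, since the small benchmarks of [6] can be solved by guessing the weights [14].

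The closest positive result concerns one particular memory. A bit that can be set but never reset computes an OR of detections. This is multiple-instance learning, which Blum and Kalai [8], following Auer, Long and Srinivasan [3], reduced to learning single noisy instances. For counter-free memories, defined below, the low-degree algorithm [19] gives a quasi-polynomial bound when the module is a table and the inputs are uniform. Sample complexity and identifiability for modules feeding a symbolic computation are studied in [25]. Cheng [9] learns random automata from final labels in a complementary regime, with many states and two input letters. Bengio and Frasconi [5] showed that probabilistic finite-state models also tend to lose credit exponentially fast.

On the negative side, a product of many detections is known to defeat gradient methods [24] and statistical queries [11]. So do suitable automata built from permutations [12]. The distinction between memories with and without cycles is classical [18, 21, 23], and it has been used to describe what neural sequence models can *represent* [17, 20]. We show that it also decides what can be *trained*:

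1. Through any counter-free memory, a gradient method trains every module that can be trained without delay. Its cost is polynomial in the duration $T$, the size $d$ of the module and the inverse error $1/\epsilon$. It needs no short training sequences.
2. Through an arbitrary memory, the cost is at most $(Td\,e^{\lambda}/\epsilon)^{O(1)}$, where $\lambda$ is the expected number of counting events. This requires $T$ to exceed a constant multiple of $\lambda+\log(1/\epsilon)$.
3. For every memory that can count, and whose actions are closed under composition, a factor $e^{\Omega(\lambda)}$ is unavoidable for methods based on approximate averages.

The upper bounds are the main contribution. The lower bound adapts the standard argument for parities [7, 11, 16]. The exponents in the upper bounds depend on the number of states, and Section 5.4 shows that they must.

Section 2 defines the task and Section 3 works through three small memories. Section 4 proves that error information survives the passage through the memory. Section 5 turns this into an algorithm and gives the lower bound. The longer proofs are in the Appendix.

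## 2 A Task that Separates Detecting from Storing

A *memory* consists of a set $Q$ of $k$ states and a set $\Sigma$ of maps from $Q$ to $Q$, called *actions*. We write actions on the right, so $qab$ means that $a$ is applied first. Such a memory can be realized by a recurrent network that holds its states stably for any length of time [22]. We may therefore concentrate on training.

A task specifies an initial state $q_0$, a readout $o:Q\to\{-1,1\}$, an input distribution $\mathcal D$, and an unknown *detector* $A^*$ that maps inputs to actions. The inputs $u_1,\dots,u_T$ are drawn independently from $\mathcal D$. The learner sees these inputs and the single label

$$y=F(a_1,\dots,a_T)=o(q_0a_1\cdots a_T),\qquad a_t=A^*(u_t).$$

Let $p$ be the law of $a_t$. It is arbitrary and may depend on $T$. Some events may occur at most steps and others once per sequence.

The system being trained uses a stochastic detector, which chooses action $b_t$ with probability $\pi(b_t|u_t)$. Its error is $\mathcal E(\pi)=\Pr[F(b_1,\dots,b_T)\ne y]$. Let $M_b$ be the transition matrix of $b$, and let $P_t=\sum_b\pi(b|u_t)M_b$. Back-propagation through time computes

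$$x_t=x_{t-1}P_t,\qquad r_{t-1}=P_tr_t,\qquad \xi_t(b)=y\,x_{t-1}M_b\,r_t,$$

where $x_0$ is the indicator of $q_0$ and $r_T=o$. The signal $\xi_t(b)\in[-1,1]$ is the expected agreement with the label if action $b$ is forced at time $t$. Like the discrete error signal of [6], it describes finite changes of state. The decay of derivatives inside an attractor does not constrain it.

Let $J$ be the joint law of $(a_t,b_t)$. Let $F_{t,a}$ be $F$ with its $t$-th argument fixed to $a$, and put

$$G_J(a,b)=\frac1T\sum_{t=1}^T E\big[F_{t,a}(\mathbf a)\,F_{t,b}(\mathbf b)\big],$$

where the remaining pairs $(a_i,b_i)$ are independent with law $J$. For every bounded function $\phi$, independence gives

$$\frac1T\sum_tE[\phi(u_t)\,\xi_t(b)]=E\big[\phi(u)\,G_J(A^*(u),b)\big]. \tag{1}$$

Thus $G_J(A^*(u),b)$ is the mean signal received on input $u$. In particular, when $\pi$ is a table,

$$\frac{\partial\mathcal E}{\partial\pi(b|u)}=-\frac T2\,\mathcal D(u)\,G_J(A^*(u),b). \tag{2}$$

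We use the statistical query model [16]. An algorithm requests the *average* of a function of $(u_1,\dots,u_T,y)$ with values in $[-1,1]$. It receives this average with an arbitrary error of size at most $\tau$, the *tolerance*. A coordinate of a bounded gradient, computed to finite accuracy, is such an average. Conversely, $n$ averages can be obtained with high probability from $O(n\tau^{-2}\log 2n)$ training sequences.

Throughout, $K=k^k$, so that $|\Sigma|\le K$. The letter $C$ denotes a sufficiently large constant, which may change from line to line. It depends only on $k$, and in Theorem 3 also on the exponent $c$ of Definition 4.

## 3 Three Simple Memories

The gradient is useful when it treats inputs differently according to their correct action. We measure this by

$$\operatorname{sep}_J(a,b)=G_J(a,a)-G_J(a,b)-G_J(b,a)+G_J(b,b).$$

Call a detector *uninformed* if $b_t$ is independent of $a_t$.

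Consider first a bit with the actions *hold* and *set*. Here

$$\operatorname{sep}_J=4\,J(\mathit{hold},\mathit{hold})^{T-1}.$$

If the detector fires half of the time, the signal is exponentially small. If the detector and the target both fire at rate $O(1/T)$, the signal has constant size, even for an uninformed detector. A suitable firing rate is a single number, and it can be guessed.

Now replace *set* by *toggle*. Then

$$\operatorname{sep}_J=4\,(1-2\Pr[a_t\ne b_t])^{T-1}.$$

If the target toggles $\lambda\le T/2$ times on average, every uninformed detector has $|\operatorname{sep}_J|\le4e^{-2\lambda(1-1/T)}$. No firing rate avoids this.

Finally, let the label be the product of the first and last of $T$ fair signs. Then $\operatorname{sep}_J=8E[a_tb_t]/T$. An uninformed detector receives no signal, but a slight accidental correlation with the target produces one.

A general memory combines many latches that change at different rates, and their contributions can cancel. We need to show that, in the absence of counting, some term of bounded order in the accidental correlation always survives.

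## 4 Carrying Error Through a Finite Memory

### 4.1 Analysis

**Definition 1** *A set of actions is* counter-free *if no composition of them has a cycle of length greater than one on $Q$.*

Equivalently, every composition $g$ satisfies $g^{k+1}=g^k$. The counter-free memories are those that can be simulated by a cascade of set/reset bits [18], the element implemented by the latching neuron of [6]. They recognize exactly the properties of sequences that are expressible in first-order logic with the order of time [21, 23]. Their state may change at every step.

**Definition 2** *The* counting load *of a task is the minimum of $T\,p(\Sigma\setminus\Sigma_0)$ over all counter-free sets $\Sigma_0\subseteq\Sigma$.*

We write $\lambda$ for any upper bound on this load. We can take $\lambda=0$ whenever the actions used by the target are counter-free, whatever else $\Sigma$ contains.

**Definition 3** *The* relevance *of the distinction between two actions is*

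$$\Delta(a,b)=\max_t\ \Pr[F_{t,a}\ne F_{t,b}],$$

*where the other actions are independent with law $p$.*

A relevant distinction may show itself only in contexts that depend on the whole sequence. The first theorem says that it can still be exposed by prescribing a bounded number of actions.

**Theorem 1** *Let $0<\delta\le1/2$, and suppose that $\lambda=0$ or $T\ge C(\lambda+\log(1/\delta))$. If $\Delta(a,b)\ge\delta$, then there are a time $t$ and an event $Z$, prescribing the actions at no more than $C$ other times, such that*

$$\big|E[(F_{t,a}-F_{t,b})\,1_Z]\big|\ \ge\ (\delta e^{-\lambda}/T)^{C}.$$

The proof is in the Appendix. It treats the law of a long random stretch of actions as an element of a semigroup algebra. Any likely effect of the stretch can be isolated exactly, as a signed combination of experiments that prescribe only its two ends. The sum of the absolute values of the coefficients is bounded independently of the length of the stretch.

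### 4.2 Consequence for the Gradient

Put $\chi_c(a)=1\{a=c\}-p_c$ and $\sigma(a,b)=\sum_{c\in\Sigma}\chi_c(a)\chi_c(b)$. Then $|\sigma|\le2$ and $\sum_bp_b\sigma(a,b)=0$. Hence, for $0<\rho\le1/2$,

$$J_\rho(a,b)=p_ap_b\,(1+\rho\,\sigma(a,b))$$

is a probability law with both marginals equal to $p$. For small $\rho$, it describes a detector that has the right firing rates and is almost uninformed.

**Theorem 2** *The matrix $G_{J_\rho}$ is symmetric and positive semidefinite. Under the hypotheses of Theorem 1,*

$$\operatorname{sep}_{J_\rho}(a,b)\ \ge\ (\rho\,\delta e^{-\lambda}/T)^{C}.$$

*Proof.* For a function $H$ of the actions, a set of times $I$ and $c\in\Sigma^I$, let

$$\widehat H(I,c)=E\Big[H\prod_{i\in I}\chi_{c_i}(a_i)\Big].$$

Expanding $\prod_i(1+\rho\sigma(a_i,b_i))$ gives

$$E_{J_\rho}[H(\mathbf a)H'(\mathbf b)]=\sum_I\rho^{|I|}\sum_{c\in\Sigma^I}\widehat H(I,c)\,\widehat{H'}(I,c).$$

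So $G_{J_\rho}$ is a Gram matrix.

Take $t$ and $Z$ from Theorem 1, and let $H=F_{t,a}-F_{t,b}$. The indicator $1_Z$ is a product of at most $C$ factors $\chi_{c_i}+p_{c_i}$. Therefore some coefficient with $|I|\le C$ satisfies $|\widehat H(I,c)|\ge2^{-C}|E[H1_Z]|$. The quantity $T\operatorname{sep}_{J_\rho}(a,b)$ is a sum of nonnegative terms, one of which is $\rho^{|I|}\widehat H(I,c)^2$. $\square$

Write $G=G_{J_\rho}$ and $\mu^*_b=G(b,b)/2$. Then

$$G(a,b)-\mu^*_b=\mu^*_a-\tfrac12\operatorname{sep}_{J_\rho}(a,b). \tag{3}$$

After one number per action has been subtracted, the gradient prefers the correct action to every relevant alternative, on all inputs at once. The numbers $\mu^*_b$ and the law $J_\rho$ are unknown. However, they have a bounded number of coordinates, whatever the size of the detector. A random start therefore comes close enough to them with inverse polynomial probability.

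## 5 Training the Detector

### 5.1 Modules that Can Be Trained Without Delay

We ask only that the module can fit a target presented at the same time as its input.

**Definition 4** *A class $\mathcal A$ of detectors is* trainable, *with size $d\ge2$ and exponent $c\ge1$, if there is a deterministic procedure* Fit *with the following property. Let $0<\epsilon'\le1/2$, $A\in\mathcal A$, $\psi:\Sigma\to[-1,1]$ and $z=\psi\circ A$. Given $\epsilon'$,* Fit *requests at most $(d/\epsilon')^c$ quantities of the form $E[\phi(u)]$ or $E[\phi(u)z(u)]$, with $|\phi|\le1$. Whenever the answers are accurate to $(\epsilon'/d)^c$, it returns a function $h$ with $E|h-z|\le\epsilon'$.*

The gradient of a squared error is made of these two kinds of quantities. The definition therefore covers modules that gradient descent, at polynomial accuracy and cost, can fit to such targets.

All tables on $d$ symbols form a trainable class, for any unknown $\mathcal D$. Estimate $E[1_uz]$ and $E[1_u]$ for each symbol $u$, divide, and clip the result to $[-1,1]$. With tolerance $\tau$, each symbol contributes at most $4\tau$ to $E|h-z|$. So $c=2$ suffices.

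### 5.2 Natural Gradient with Restarts

Fix a target error $\epsilon$ and an integer budget $N$, and let $\nu=\epsilon/(100KT)$. One trial has four steps.

1. **Choose features.** Draw $i$ uniformly from $\{2,\dots,N\}$ and put $\tau=(id)^{-c}$. Run Fit at accuracy $1/i$, answering 0 to each request $E[\phi z]$. Call the functions in those requests $\phi_1,\phi_2,\dots$. For a table, they are the indicators of the symbols.

2. **Initialize.** Draw $q$ uniformly from the probability simplex on $\Sigma$. Draw weights $W_{bj}$ independently and uniformly from $[-\alpha,\alpha]$, where $\alpha=\nu\tau/4$. With $s_b=\sum_jW_{bj}\phi_j$, set
$$\pi_0(b|u)=q_b\Big(1+s_b(u)-\sum_{b'}q_{b'}s_{b'}(u)\Big).$$

3. **Back-propagate.** Let $J$ be the joint law under $\pi_0$. For each $b$, run Fit at accuracy $1/N$ to obtain $h_b\approx G_J(A^*(\cdot),b)$. Answer its requests from the signals $\xi_t(b)$, using (1).

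4. **Update.** Draw $\eta$ uniformly from $[0,N]$ and $\mu$ uniformly from $[0,1]^\Sigma$. Set
$$\pi_1(b|u)\ \propto\ \pi_0(b|u)\exp\big(\eta\,(h_b(u)-\mu_b)\big).$$

Run $5N^3$ trials, estimate the error of each result to within $\epsilon/4$, and keep the best.

For a table, equation (2) shows that step 4 is a natural gradient step [15] on the softmax weights. The cost being descended is the error plus a random charge $\frac12\sum_t\mu_{b_t}$ on the actions used. Learning features by one large gradient step is a familiar idea for static networks [10]. Running a statistical learner on zero answers, as in step 1, is also a standard device [7].

**Theorem 3** *Let $A^*$ belong to a trainable class of size $d$, and let $0<\epsilon\le1/2$. Suppose that $\lambda=0$ or $T\ge C(\lambda+\log(1/\epsilon))$. If*

$$N\ \ge\ (Td\,e^{\lambda}/\epsilon)^{C},$$

*then with probability at least $0.99$ the algorithm returns a stochastic detector with error at most $\epsilon$. It uses at most $N^C$ averages, with tolerance $N^{-C}$.*

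The proof is in the Appendix. The running time is polynomial in $N$ whenever Fit, and the functions that it produces, run in polynomial time.

The memory need not be known. We can let $\Sigma$ consist of all maps on $k$ states, and guess $q_0$ and $o$ in each trial. Thus, for fixed $k$, one algorithm learns every counter-free automaton over $d$ letters from random words of length $T$, in time polynomial in $T$, $d$ and $1/\epsilon$.

### 5.3 The Cost of Counting

**Theorem 4** *Suppose that $\Sigma$ is closed under composition and is not counter-free. For every $0<\lambda\le T$ there are $q_0$, $o$, $\mathcal D$ and a family of tables on $11T+1$ symbols, all with counting load at most $\lambda$, for which the following holds. Let the target be a random member of the family. There are valid answers of tolerance $\tau\le1/6$ such that any algorithm using $n$ averages reaches error below $1/4$ with probability at most*

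$$(n+1)\,k\,e^{-\lambda}/\tau^2.$$

The proof is in the Appendix. The learner may use any architecture. The bound does not cover methods that solve equations on individual examples, or gradient methods precise enough to simulate them [1].

Theorem 3 with $\lambda=0$ and Theorem 4 with $\lambda=T$ give the classification.

**Corollary** *For a memory whose actions are closed under composition, the following are equivalent.*

1. *The memory is counter-free.*
2. *For every trainable class, the algorithm of Section 5.2 solves all tasks at cost polynomial in $T$, $d$ and $1/\epsilon$.*
3. *Some algorithm solves all tasks with table detectors from polynomially many averages of inverse polynomial tolerance.*

*When these conditions fail, there are tasks with $d=O(T)$ that require $n/\tau^2\ge e^{\Omega(T)}$.*

### 5.4 Role of the Hypotheses

With $\lambda=T$ and $d$ equally likely symbols, the proof of Theorem 4 gives $(eT/d)^T$ in place of $e^{-\lambda}$. So the condition $T\ge C\lambda$ cannot be dropped from Theorem 3. Moreover, the parity of the first $j$ detections is computed by a counter-free memory with $2j+1$ states, and it costs $d^{\Omega(j)}$. The exponent $C$ must therefore grow with $k$.

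Nor can independence be replaced by an arbitrary law on sequences, for a reason that goes back to [3]. Take three ordered states, *failed* < *open* < *accepted*, and start in *open*. One action holds. A second sends *open* to *failed*. A third sends *open* to *accepted* and *failed* to *open*. These maps preserve the order, so they are counter-free.

Encode $x\in\{0,1\}^m$ by listing the symbols $(j,i,x_i)$ for $1\le j,i\le m$, with a separator after each value of $j$. Every formula in disjunctive normal form with $m$ terms is then realized by a table. Learning these formulas from averages has cost $m^{\Omega(\log m)}$ [7].

## 6 Conclusion

For independent inputs and a fixed finite memory, reliable storage is compatible with training at a cost polynomial in the duration. The obstruction is modular counting, and its worst-case price is exponential in the number of events counted. The memories needed for the Latch and Parity tasks of [6] lie on opposite sides of this boundary.

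The exponents in our bounds are large, and the algorithm relies on restarts and on one large step. We have not shown that ordinary small-step descent succeeds from a typical initialization. It also remains to determine the best exponent for a given memory, and to find which dependent input processes admit the same classification.

## Appendix

We use the following *gap principle*. Given $\Lambda\ge2$ and an integer $C_1\ge2$, there is $\theta\in[\Lambda^{-C_1^K},\Lambda^{-1}]$ such that no $p_a$ lies in $[\theta^{C_1},\theta)$. Indeed, the choices $\theta=\Lambda^{-C_1^j}$ for $0\le j\le K$ give $K+1$ disjoint intervals.

### Isolating One Effect of a Long Sequence

Let $S$ be a semigroup of maps on $Q$, and let $S^1$ be $S$ together with the identity. We work with formal complex combinations of elements of $S^1$. Their $\ell_1$ norm $\|\cdot\|$ is submultiplicative. A probability law is such a combination, and the product of two laws is the law of the product of independent samples.

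Define

$$|Y|_X=\min\Big\{\sum|c_{x,v}|\ :\ Y=\sum_{x,v\in S}c_{x,v}\,xXv\Big\},$$

with value $\infty$ if there is no such expression. This quantity is subadditive in $Y$, and

$$|UYV|_X\le\|U\|\,\|V\|\,|Y|_X,\qquad |Y|_X\le\|V\|\,|Y|_{XV}. \tag{4}$$

For an idempotent $f\in S$, it is also stable under perturbation:

$$|f|_X\le B\ \text{ and }\ \|X-X'\|\le\frac1{2B}\quad\Longrightarrow\quad|f|_{X'}\le2B. \tag{5}$$

To see this, replace $X$ by $X'$ in the expression for $f$, and multiply by $f$ on both sides. The result is $f-V$, where $V=fVf$ and $\|V\|\le1/2$. Now use $(f-V)(f+V+V^2+\cdots)=f$ and (4).

**Lemma 1** *Let $S_0\subseteq S$ be a counter-free semigroup. Let $X\ge0$ be supported on $S_0$, with $\|X\|\le1$. If $f$ is idempotent and $X(f)\ge\beta>0$, then $|f|_X\le(2/\beta)^K$.*

*Proof.* For $x\in S_0$ with $xf=x$, let $h(x)$ be the cardinality of $xS_0$. Note that $x\in xS_0$. We prove by induction on $h(x)$ that $|x|_X\le(2/\beta)^{h(x)}$. The lemma is the case $x=f$.

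Among the idempotents $g\in fS_0f$ with $xg=x$, choose one for which $gS_0g$ has the fewest elements. There is at least one candidate, namely $f$. We have

$$xXg=\sum_yX(y)\;x\,(gyg). \tag{6}$$

Since $gfg=g$, the terms with $gyg=g$ contribute $\beta'x$ for some $\beta'\ge\beta$.

Consider another term, with $z=gyg\ne g$. Then $xzf=xz$ and $xzS_0\subseteq xS_0$. We claim that this inclusion is strict.

Otherwise $xzv=x$ for some $v\in S_0$. The element $w=zvg$ belongs to $gS_0g$ and satisfies $xw=x$. Its power $g'=w^{k+1}$ is therefore another candidate, and $g'S_0g'\subseteq gS_0g$. By minimality these two monoids are equal, and so are their identities: $g'=g$.

It follows that $zz'=g$, where $z'=gvg\,w^k\in gS_0g$. Hence $z^j(z')^j=g$ for every $j\ge1$. As $S_0$ is counter-free,

$$z=zg=z^{k+1}(z')^k=z^k(z')^k=g,$$

which is a contradiction.

The induction hypothesis thus applies to all the other terms of (6). We obtain $\beta'|x|_X\le1+(2/\beta)^{h(x)-1}$, and the bound follows. $\square$

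**Lemma 2** *Let $f\in S$ be idempotent, and suppose that $\|X\|\le1$ and $|f|_{X^K}\le B$. Then for every $j\ge1$,*

$$|f|_{X^j}\le4B\,(8KB)^{Kj}.$$

*Proof.* Necessarily $B\ge1$. The algebra spanned by all maps on $Q$ has dimension $K$. By the Cayley–Hamilton theorem, $\prod_{i=1}^K(X-z_i)=0$ for some complex numbers $z_i$.

Call $z_i$ *small* if $|z_i|\le1/(4KB)$, and *large* otherwise. Let $l$ be the number of large roots, and put

$$X'=X^{l}\prod_{\text{small}}(X-z_i).$$

Then $\|X'-X^K\|\le(1+\frac1{4KB})^K-1\le\frac1{2B}$. Hence $\|X'\|\le2$, and $|f|_{X'}\le2B$ by (5).

Define the polynomial $r$ by

$$\prod_{\text{large}}\big(1-(z/z_i)^j\big)=1-z^jr(z).$$

The absolute values of its coefficients sum to at most $(8KB)^{Kj}$. The left side is divisible by $\prod_{\text{large}}(z-z_i)$, so $X'=X^jr(X)X'$. Apply the second inequality in (4). $\square$

**Lemma 3** *Let $P$ be a probability law on $S$, and let $S_0\subseteq S$ be a counter-free semigroup with $P(S\setminus S_0)\le\lambda/n$. Let $0<\delta\le1/2$. Suppose that either $\lambda=0$ and $n\ge C$, or $n\ge C(\lambda+\log(1/\delta))$. If $P^n(m)\ge\delta$, then*

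$$|m|_{P^{n'}}\le(e^\lambda/\delta)^C\qquad\text{for all }1\le n'\le3n.$$

*Proof.* There is a constant $R$ such that any sequence of $R$ maps contains a nonempty consecutive run with idempotent product. This is a standard consequence of Ramsey's theorem: color each pair of cut points by the product between them, and take a monochromatic triangle.

Draw $n$ independent elements with law $P$. For an integer $L\le n/R$ to be chosen, mark off $L$ disjoint segments. Each consists of $R$ consecutive pieces of length

$$\ell=\lfloor n/(LR)\rfloor\ge n/(2LR).$$

Call a segment *useful* if some run of its pieces has as its product an idempotent $f\in S_0$ with $m\in S^1fS^1$. Let $\beta_0$ be the probability of this event.

If the total product is $m$, every segment is useful or contains an element outside $S_0$. The segments are independent, so

$$\delta\le(\beta_0+\lambda/L)^L. \tag{7}$$

When $\beta_0>0$, a union bound provides such an idempotent $f$ and an integer $1\le i\le R$ for which $X=P^{i\ell}$ satisfies $X(f)\ge\beta_0/(R^2K)$. Put $j=6LR$. Then $i\ell j\ge3n\ge n'$, and (4) gives

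$$|m|_{P^{n'}}\le|f|_{P^{n'}}\le|f|_{X^j}.$$

It remains to bound the last quantity.

*The case $\lambda=0$.* Take $L=1$. By (7), $\beta_0\ge\delta$. Since $f$ is idempotent, $X^j(f)\ge(\delta/(R^2K))^{6R}$. Apply Lemma 1 to $X^j$.

*The case $\lambda>0$.* Define the constants

$$\beta=\frac1{2R^2K},\qquad B=(4/\beta^K)^K,\qquad C_2=2KB,$$

and take $L=\lceil C_2(\lambda+\log(1/\delta))\rceil$. The hypothesis on $n$ ensures that $L\le n/R$. By (7),

$$\beta_0\ge e^{-1/C_2}-1/C_2\ge1/2,$$

so $X(f)\ge\beta$.

The law $X^K$ describes a product of at most $Kn/L$ elements. Let $X_0$ be the part of this law contributed by sequences that lie entirely in $S_0$. Then

$$\|X^K-X_0\|\le K\lambda/L\le\frac1{2B},\qquad X_0(f)\ge\beta^K-\frac1{2B}\ge\frac{\beta^K}2.$$

Lemma 1 gives $|f|_{X_0}\le B$, and (5) gives $|f|_{X^K}\le2B$. Lemma 2 now yields $|f|_{X^j}\le e^{O(L)}\le(e^\lambda/\delta)^C$. $\square$

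### Proof of Theorem 1

Assume first that each $p_c$ is either zero or at least $\theta$. We prove the conclusion with the lower bound $(\theta\delta e^{-\lambda})^{C_3}$, for a constant $C_3$.

If $T$ is bounded by a constant, prescribe all the other actions. One of the contexts that distinguish $a$ from $b$ has probability at least $\delta/K^T$. We may therefore assume that $T$ is large.

Let $\Gamma$ be the support of $p$, and let $\Gamma^i$ be the set of products of $i$ of its elements. For some $s\le2^K$ we have $\Gamma^{2s}=\Gamma^s$. Thus $S=\Gamma^s$ is a semigroup, the stable semigroup of [4], and $\Gamma^{i+s}=\Gamma^i$ for $i\ge s$.

Let $P=p^s$ be the law of the product of a block of $s$ actions. Take a set $\Sigma_0$ attaining the minimum in Definition 2, and let $S_0$ be the intersection of $S$ with the semigroup it generates. Then $P(S\setminus S_0)\le s\lambda/T$.

Let $t_0$ attain the maximum in $\Delta(a,b)$. We treat the case $t_0-1\ge T-t_0$. The other case is its mirror image, since we use only that the output is a function of the product of the actions.

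Write $t_0-1=ns+i$ with $0\le i<s$, so that $T/(4s)\le n\le T/s$. Divide the context into its first $n$ blocks, the next $i$ actions, and the actions after $t_0$. Their products take some triple of values $(m,m',m'')$ with probability at least $\delta/K^3$, for which the function

$$H(x)=o(q_0\,x\,m'a\,m'')-o(q_0\,x\,m'b\,m'')$$

satisfies $|H(m)|=2$. In particular, $P^n(m)\ge\delta/K^3$. Extend $H$ linearly.

We now move the distinguished time close to the end. If $T-t_0<s$, put $i'=T-t_0$. Otherwise choose $i'\in[s,2s)$ congruent to $T-t_0$ modulo $s$. In both cases $m''\in\Gamma^{i'}$. For $t=T-i'$ we have

$$t-1=(n'+2)s+i,\qquad n\le n'+2\le2n.$$

Lemma 3 expresses $m$ as a combination of the elements $xP^{n'}v$, with total weight at most $(e^\lambda/\delta)^C$. Hence some $x,v\in S$ satisfy

$$|H(xP^{n'}v)|\ge(\delta e^{-\lambda})^C.$$

Let $Z$ prescribe four words over $\Gamma$:

- the first block, with product $x$;
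- block $n'+2$, with product $v$;
- the next $i$ actions, with product $m'$;
- the last $i'$ actions, with product $m''$.

This fixes at most $5s$ actions, so $\Pr[Z]\ge\theta^{5s}$. Also $E[F_{t,a}-F_{t,b}\mid Z]=H(xP^{n'}v)$. The preliminary bound follows.

For general $p$, apply the gap principle with $\Lambda=Te^\lambda/\delta$ and a large constant $C_1$. Let $p'$ be $p$ conditioned on the actions of probability at least $\theta$. The two laws of the context differ in total variation by at most $TK\theta^{C_1}\le K\theta^{C_1-1}$.

Under $p'$, the relevance is therefore at least $\delta/2$, and the load is at most $2\lambda$. The preliminary bound provides $t$ and $Z$ for which the expectation has modulus at least

$$(\theta\delta e^{-2\lambda}/2)^{C_3}\ge\theta^{4C_3}.$$

Returning to $p$ changes the expectation by at most $4K\theta^{C_1-1}$. This is at most $\theta^{4C_3}/2$ when $C_1$ is large enough. Since $\theta\ge\Lambda^{-C_1^K}$, the theorem follows. $\square$

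### Proof of Theorem 3

We first give conditions under which a trial succeeds, and then bound their probability.

**Lemma 4** *Assume the hypotheses of Theorem 3, and let $0<\rho\le1/2$. There are numbers $\kappa$ and $\eta^*$ with*

$$(\rho\epsilon e^{-\lambda}/T)^C\le\kappa\le\nu,\qquad1\le\eta^*\le1/\kappa,$$

*such that $\mathcal E(\pi_1)\le\epsilon/2$ whenever the following hold:*

1. *$\|J-J_\rho\|_1\le\kappa$, and $\|\pi_0(\cdot|u)-p\|_1\le\nu$ for all $u$;*
2. *$\eta\in[\eta^*,2\eta^*]$, and $|\mu_b-\mu_b^*|\le\kappa$ for all $b$;*
3. *$E|h_b(u)-G_J(A^*(u),b)|\le\kappa$ for all $b$.*

*Proof.* Let $\delta=\epsilon/(4T)$. The hypothesis on $T$ in Theorem 3 implies the one in Theorem 1, because $\log 4T$ is a small fraction of $T$ once $T$ exceeds a large constant. Write $\operatorname{sep}$ for $\operatorname{sep}_{J_\rho}$, and let $\gamma$ be the lower bound of Theorem 2. By that theorem, $\sqrt{\operatorname{sep}}$ is a pseudometric.

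Since $\operatorname{sep}$ takes at most $K^2$ values, there is $\gamma'\in[\nu^{2K^2}\gamma,\gamma]$ such that none of them lies in $[\nu^2\gamma',\gamma')$. Write $a\sim b$ when $\operatorname{sep}(a,b)<\gamma'$. The triangle inequality and $4\nu^2\le1$ make this an equivalence relation. Equivalent actions satisfy $\Delta(a,b)<\delta$.

Consider the ideal detector that draws $b_t$ from $p$ conditioned on the class $[a_t]$. Its output has law $p$. Replace the $a_t$ by the $b_t$ one at a time. At each replacement, the other actions are independent with law $p$, and they are independent of $(a_t,b_t)$. So the ideal detector has error at most $T\delta=\epsilon/4$.

We show that $\pi_1$ is close to this detector. Put

$$\eta^*=\frac1{\nu\gamma'},\qquad\kappa=\frac{\nu^2}{8T\eta^*}.$$

For $\eta\in[\eta^*,2\eta^*]$, the choice of $\gamma'$ gives

$$\big|\exp(-\eta\operatorname{sep}(a,b)/2)-1\{a\sim b\}\big|\le2\nu. \tag{8}$$

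By Markov's inequality, outside a set of inputs of probability $K\nu$, every $h_b(u)$ is within $\kappa/\nu$ of $G_J(a,b)$, where $a=A^*(u)$. Also, each entry of $G_J-G_{J_\rho}$ has modulus at most $T\|J-J_\rho\|_1\le T\kappa$. For these inputs, (3) shows that

$$\big|\eta\,(h_b(u)-\mu_b-\mu_a^*)+\eta\operatorname{sep}(a,b)/2\big|\le2\eta^*(\kappa/\nu+T\kappa+\kappa)\le\nu.$$

The law $\pi_1(\cdot|u)$ is proportional to the weights

$$w_b=\pi_0(b|u)\exp\big(\eta(h_b(u)-\mu_b-\mu_a^*)\big).$$

By (8) and condition 1, $\sum_b|w_b-p_b1\{a\sim b\}|\le5\nu$. So $\pi_1(\cdot|u)$ is within $5\nu/p([a])$ of the ideal law in total variation.

There are at most $K$ classes. Averaging over $u$, including the exceptional inputs, therefore gives a distance of at most $6K\nu$ per step. Hence $\mathcal E(\pi_1)\le\epsilon/4+6KT\nu\le\epsilon/2$. $\square$

*Choice of scale.* Let $\Lambda=Td\,e^\lambda/\epsilon$. For any $\theta\le1/\Lambda$, define

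$$i=\lceil2/\theta\rceil,\qquad\tau=(id)^{-c},\qquad\alpha=\nu\tau/4,\qquad\rho=\alpha\tau/4.$$

Let $\kappa$ be given by Lemma 4 for this $\rho$, and put $\zeta=\kappa/9$. Then $\zeta\ge\theta^{C_4}$, for a constant $C_4$ that does not depend on $\theta$.

Apply the gap principle with $C_1\ge C_4+\log_2K$. We obtain $\theta\ge\Lambda^{-C}$ such that $\Gamma=\{a:p_a\ge\theta\}$ satisfies $p(\Sigma\setminus\Gamma)\le\zeta$. A trial selects the corresponding $i$ with probability at least $1/N$. Suppose that it does.

*The features span the actions in $\Gamma$.* Let $V$ be the matrix with entries

$$V_{aj}=E[\phi_j(u)1\{A^*(u)=a\}],\qquad a\in\Gamma.$$

Take any $\psi$ supported on $\Gamma$ with $\|\psi\|_\infty=1$, and let $z=\psi\circ A^*$. Then $E|z|\ge\theta$.

If $|E[\phi_jz]|\le\tau$ for all $j$, the answers given in step 1 are valid for both $z$ and $-z$. The function returned by Fit is then within $\theta/2$ of both, which is impossible. So $\|V^{\top}\psi\|_\infty\ge\tau\|\psi\|_\infty$ for all $\psi\in\mathbf R^\Gamma$. By duality, every $x\in\mathbf R^\Gamma$ equals $Vw$ for some $w$ with $\|w\|_1\le\|x\|_1/\tau$.

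*The initialization comes close to $J_\rho$.* For $a,b\in\Sigma$, put

$$X_b(a)=E[s_b(u)1\{A^*(u)=a\}],\qquad X_b^*(a)=\rho\,p_a\sigma(a,b).$$

There are at most $1/\tau$ features, so $|s_b|\le\nu/4$. On $\Gamma$ we have $X_b=VW_b$. Since $\|X_b^*\|_1\le2\rho$, we also have $X_b^*=Vw^*$ on $\Gamma$, for some $w^*$ with $\|w^*\|_1\le\alpha/2$.

Consider the box centered at $w^*$ with half-sides $\alpha-|w_j^*|$. It lies in the range of $W_b$ and has probability

$$\prod_j(1-|w_j^*|/\alpha)\ge1/2.$$

Conditioned on this box, $W'=W_b-w^*$ is uniform on a symmetric box, and $VW'\in[-1,1]^\Gamma$.

Anderson's theorem [2] states that a symmetric unimodal density gives a symmetric convex set at least as much mass as any translate of that set. Since $V$ is onto, it applies to the preimages under $V$ of cubes of half-side $\zeta/K$. At most $(2K/\zeta)^K$ such cubes cover $[-1,1]^\Gamma$. Therefore

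$$\Pr\Big[\sum_{a\in\Gamma}|X_b(a)-X_b^*(a)|\le\zeta\Big]\ \ge\ \tfrac12\Big(\frac{\zeta}{2K}\Big)^K.$$

These events are independent for different $b$. Independently again, $\|q-p\|_1\le\zeta$ with probability at least $(\zeta/2)^K$, as one sees by contracting the simplex towards $p$.

Suppose that all these events occur. The actions outside $\Gamma$ contribute at most $2\zeta$ to $\|X_b-X_b^*\|_1$, so this norm is at most $3\zeta$. We have

$$J(a,b)=q_b\Big(p_a+X_b(a)-\sum_{b'}q_{b'}X_{b'}(a)\Big),\qquad J_\rho(a,b)=p_b\big(p_a+X_b^*(a)\big).$$

Using $\sum_bp_bX_b^*=0$ and $\|X_b^*\|_1\le1$, we get $\|J-J_\rho\|_1\le9\zeta=\kappa$. Also $\|\pi_0(\cdot|u)-p\|_1\le\zeta+\nu/2\le\nu$. This is condition 1 of Lemma 4.

*Counting the trials.* Since $\kappa\ge\Lambda^{-C}$, the hypothesis on $N$ lets us assume that $N\ge2/\kappa$. Condition 3 then holds by the definition of Fit. Since $\mu_b^*\in[0,1/2]$, condition 2 holds with probability at least $\kappa^K/N$.

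Each trial thus reaches error at most $\epsilon/2$ with probability at least $N^{-2}\Lambda^{-C}\ge N^{-3}$, whatever happened in the earlier trials. All $5N^3$ trials fail with probability at most $e^{-5}<0.01$. Selection by estimated error loses at most another $\epsilon/2$.

Finally, each trial makes at most $K+1$ calls to Fit. Each call uses at most $(dN)^c$ averages, with tolerance at least $(dN)^{-c}$. This gives the stated cost. $\square$

### Proof of Theorem 4

Some $g\in\Sigma$ has a cycle of length $r$, with $2\le r\le k$. Identify this cycle with the integers modulo $r$, and take $q_0=0$. Choose $o$ so that its mean $\bar o$ on the cycle satisfies $|\bar o|\le1/3$.

Each input is a blank with probability $1-\lambda/T$. Otherwise it is uniform on $d'=11T$ other symbols. The blank is mapped to the idempotent power of $g$, which fixes the cycle pointwise and forms a counter-free set by itself. Symbol $i$ is mapped to $g^{z_i}$, where $z$ is uniform on $\{1,\dots,r\}^{d'}$. The counting load is at most $\lambda$.

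The label is $y_z(\mathbf u)=o(s_z(\mathbf u))$, where $s_z(\mathbf u)$ is the sum modulo $r$ of $z_{u_t}$ over the nonblank inputs.

Let $\omega\ne1$ be an $r$-th root of unity, and let $\phi$ be a real function with $|\phi|\le1$. For independent sequences $\mathbf u$ and $\mathbf u'$,

$$E_z\big|E_{\mathbf u}[\phi(\mathbf u)\,\omega^{s_z(\mathbf u)}]\big|^2=E_{\mathbf u,\mathbf u'}\Big[\phi(\mathbf u)\phi(\mathbf u')\,E_z\,\omega^{s_z(\mathbf u)-s_z(\mathbf u')}\Big]. \tag{9}$$

The inner expectation vanishes if some nonblank symbol occurs exactly once in the two sequences together.

Suppose that they contain $l\ge2$ nonblank inputs. If no symbol occurs exactly once, at most $j=\lfloor l/2\rfloor$ distinct symbols occur. The probability of this is at most

$$\binom{d'}{j}(j/d')^l\le(eT/d')^{l/2}\le2^{-l}.$$

The bound $2^{-l}$ also holds for $l\le1$. Since $l$ is binomial, (9) is at most $(1-\lambda/(2T))^{2T}\le e^{-\lambda}$.

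Expand $o-\bar o$ in the characters of the cycle. The Cauchy–Schwarz inequality and Parseval's identity give

$$E_z\big(E_{\mathbf u}[\phi\,(y_z-\bar o)]\big)^2\le r\,e^{-\lambda}. \tag{10}$$

Every requested function can be written as $\phi_0(\mathbf u)+y\,\phi(\mathbf u)$, with $|\phi|\le1$. Answer $E\phi_0+\bar o\,E\phi$ whenever this is within tolerance, and give the true value otherwise.

Fix the random choices of the algorithm, and consider the run in which all answers are of the first kind. This run does not depend on $z$. It determines at most $n$ functions $\phi$, and a predictor with mean output $h(\mathbf u)\in[-1,1]$.

Apply (10) and Markov's inequality to these $n+1$ functions. Outside a set of $z$ of probability $(n+1)re^{-\lambda}/\tau^2$, this run is the actual run, and

$$E[h\,y_z]\le|\bar o|+\tau\le1/2.$$

The error $(1-E[h\,y_z])/2$ is then at least $1/4$. $\square$
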